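# The Critical Speed of Adaptation for Metropolis Algorithms with Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Walk Metropolis (RWM) chain with a fixed Gaussian proposal obeys the strong law of large numbers for every target density. We determine how fast its scale $\sigma_n$ can be adapted without losing this property. If $|\log(\sigma_{n+1}/\sigma_n)|\le c/(n\log n)$ with $c<1/2$, the strong law holds for every density on $\mathbb R^d$, every adaptation rule and every integrable function. If $\log\sigma_n$ is also almost surely bounded, the marginal laws converge in total variation. For $c=1/2$ the strong law can fail. The positive result follows from a theorem on smoothly parametrized reversible kernels of Metropolis–Hastings type, which needs no drift condition, containment or mixing rate.

As an application, Robbins–Monro tuning of the log-scale, with gains $1/(2n\log n)$ and no projection, is ergodic and attains the prescribed acceptance rate for every target. With the usual gains $n^{-\lambda}$, $1/2<\lambda\le1$, and a prescribed rate below $1/2$, it fails on some one-dimensional target, even when projected on a compact interval.

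Key words: Adaptive Markov Chain Monte Carlo, Metropolis algorithm, Robbins–Monro algorithm, Dirichlet forms, Regeneration.

MSC Numbers: 65C05, 65C40, 60J05, 60F15

## 1 Introduction

Much of the appeal of the Metropolis algorithm is that it is valid however little is known about the target $\pi$. An irreducible Metropolis chain estimates every integral consistently (Tierney (1994)). This paper asks whether an algorithm that tunes itself can keep that guarantee.

Following Haario et al. (2001), Atchadé and Rosenthal (2005) gave conditions for ergodicity which balance the speed of adaptation against a mixing rate common to all the kernels. They applied them to an RWM algorithm whose scale is tuned by a projected Robbins–Monro recursion, for super-exponential targets with regular contours. If the mixing rate is dropped altogether, one might expect that only a summable amount of adaptation is safe. Summable adaptation cannot find an arbitrary unknown scale.

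We show that more is allowed, and we find the exact limit. For a one-parameter family of reversible kernels satisfying regularity, minorization and irreducibility conditions, Theorem 3.1 gives the strong law when the parameter is slow enough that no log transition rate can change by more than $\kappa/n$ at time $n$, with $\kappa<1$. For several parameters it holds with some positive constant in place of $1$. For the Gaussian RWM algorithm the critical speed of the log-scale is $1/(2n\log n)$ (Theorem 4.1). At both one-parameter critical values the strong law can fail.

Since $\sum1/(n\log n)=\infty$, there is room to learn. Theorem 4.2 shows that acceptance-rate tuning with suitably small gains works for every density. Theorem 4.3 shows, under mild conditions on the gains and for acceptance rates below $1/2$, that the order $1/(n\log n)$ cannot be increased for this algorithm either.

Earlier theory generally assumes simultaneous drift or mixing conditions (Andrieu and Moulines (2006), Atchadé and Fort (2010), Laitinen and Vihola (2026)), containment (Roberts and Rosenthal (2007)), or tightness of the adaptive process (Chotard (2026)). Bai et al. (2009) also consider summable adaptation, and Craiu et al. (2015) confine adaptation to a bounded set. The closest result on unprojected scale adaptation is that of Vihola (2011), for acceptance rates below $1/2$ and regular targets with compact support or super-exponential tails; see also Andrieu et al. (2015). Recurrence under adaptively changing conductances is studied by Amir et al. (2020) for monotone changes and by Park and Ray (2024) for summable ones. Our proofs use the splitting of Nummelin (1978), which Gilks et al. (1998) brought to adaptive MCMC, and a resolvent decomposition of the kind used by Atchadé and Fort (2010).

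Section 2 shows what goes wrong at the critical speeds. Section 3 proves the general theorem, and Section 4 applies it to the RWM algorithm. Constants $c,C$ in proofs may change from line to line. By *Lévy's lemma* we mean that, for uniformly bounded nonnegative adapted variables $Y_i$, the series $\sum Y_i$ and $\sum E(Y_i\mid\text{past})$ almost surely converge together.

## 2 Cautionary Examples

Let $\pi$ be uniform on $\{0,1\}$, and let $P_\theta$ switch state with probability $1/(2+2e^{-\theta})$. The logarithm of this probability is $1$-Lipschitz in $\theta$. Take $\theta_n=-\log n$, so that $|\theta_{n+1}-\theta_n|\le1/n$. Whatever its past, the chain stays put during $[n,2n]$ with probability at least $1/2$. Hence the strong law fails almost surely. This is a version of a toy example in Fort et al. (2011).

The same effect occurs for the RWM algorithm, even when the scale stays in an arbitrarily short interval.

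**Proposition 2.1.** *Let $d\ge1$ and $0<\sigma_-<\sigma_+$. There are a density on $\mathbb R^d$ and a deterministic sequence $\sigma_n\in[\sigma_-,\sigma_+]$ with*
$$|\log(\sigma_{n+1}/\sigma_n)|\le\frac1{2n\log n},\qquad n\ge2,$$
*such that the RWM chain with proposals $N(X_n,\sigma_n^2I_d)$ almost surely violates the strong law for an indicator function.*

*Proof.* Let $I_0,I_1,\dots$ be intervals of lengths $2^{-k}$, placed from left to right, with an increasing sequence of gaps $g_k$ between $I_{k-1}$ and $I_k$. Let $\pi$ be uniform on the union of the sets $J_k=I_k\times[0,1]^{d-1}$. We take $g_k^2=\ell_k^2-\sigma_-^2\log\ell_k$, where the large numbers $\ell_k$ are chosen successively.

Let $\mathcal T_k$ be the set of times $n$ for which $\ell_k/\sqrt{2\log n}\in[\sigma_-,\sigma_+]$, and give $\sigma_n$ this value on $\mathcal T_k$. The speed bound holds on $\mathcal T_k$. Since $\sum1/(n\log n)=\infty$, we can interpolate within the bound between these sets if $\ell_k$ grows fast enough. With $\rho=\sigma_-^2/(2\sigma_+^2)$,
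$$\ell_k^\rho/n\le\exp(-g_k^2/2\sigma_n^2)\le\ell_k^{1/2}/n,\qquad n\in\mathcal T_k.$$

During $\mathcal T_k$, the probability of leaving $J_k$ in one step is therefore at most $C\ell_k^{-1/2}/n$. From $J_0$, the chain can step to within $1/\ell_k$ of the right face of $J_{k-1}$ and then to within $1/\ell_k$ of the left face of $J_k$. It thus enters $J_k$ in two steps with probability at least $c_k\ell_k^{\rho-2}/n$, where $c_k>0$ does not depend on $\ell_k$. Choose $\ell_k$ so that $c_k\ell_k^\rho\ge1$.

Suppose the frequency of visits to $J_0$ has a positive limit. For large $k$, the sum of $\mathbf 1_{J_0}(X_n)/n$ over the times with $n,4n\in\mathcal T_k$ is then at least $c\ell_k^2$. Lévy's lemma, applied to even and odd times separately, gives infinitely many entrances of the above kind. Each is followed, with conditional probability at least $1/2$, by a sojourn lasting until twice the entrance time. Infinitely many such sojourns occur, which contradicts convergence to a positive limit. $\square$

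## 3 General Ergodicity Results

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$. For $\theta\in\mathbb R^p$ consider Markov kernels
$$P_\theta(x,dy)=a_\theta(x,y)\pi(dy)+r_\theta(x)\delta_x(dy),\tag{3.1}$$
where $a_\theta,r_\theta\ge0$ are jointly measurable and $a_\theta$ is symmetric. We write $|\theta|$ for the $\ell^1$ norm. An *adaptive chain* is a process $(X_n,\theta_n)$, adapted to a filtration $(\mathcal F_n)$, such that
$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\theta_n}(X_n,\cdot).$$

Fix a positive nondecreasing sequence $(K_n)$ with $K_{2n}/K_n\to1$ and
$$\Gamma_n:=\sum_{k=1}^{n-1}\frac1{kK_k}\to\infty.$$
Call $(n,z)\in\mathbb N\times\mathbb R^p$ *admissible* if $|z|\le\Gamma_n$.

**Assumption A1:** *There are constants $\delta>0$ and $B_\alpha<\infty$, and symmetric sets $G(n,z)\subset\mathcal X^2$ depending measurably on $z$, with the following properties. For each $L<\infty$, A1.2 and A1.3 are required for all admissible $(n,z)$ with $n$ large enough and all $\theta\in z+K_n^{-1}[-L,L]^p$.*

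**A1.1** *The set $\{a_\theta>0\}$ does not depend on $\theta$, and $a_\theta(x,y)$ is smooth in $\theta$. There are a set $\mathcal C$ with $\pi(\mathcal C)>0$, reachable from every point, and a smooth function $b_\theta>0$ such that $a_\theta\ge b_\theta$ on $\mathcal C^2$.*

**A1.2** *If $c_\theta=b_\theta$, or if $c_\theta=a_\theta(x,y)>0$ with $(x,y)\in G(n,z)$, then $|\partial_i\log c_\theta|\le K_n$ for each $i$, and $|\partial^\alpha\log c_\theta|\le B_\alpha K_n^{|\alpha|}$ for each multi-index $\alpha\neq0$.*

**A1.3** $\ \sup_x\int\mathbf 1\{(x,y)\notin G(n,z)\}\,a_\theta(x,y)\pi(dy)\le n^{-1-\delta}$.

**A1.4** *For admissible $(n,z)$ with $n$ large, $\mathcal C^2\subset G(n,z)\subset G(n',z')$ whenever $n'\ge n$ and $|z'-z|\le\Gamma_{n'}-\Gamma_n$. Each fixed pair $(x,y)$ lies in $G(n,z)$ for all admissible $(n,z)$ with $n$ large enough.*

**Theorem 3.1.** *Assume A1. There is $\kappa_*\in(0,1]$, depending only on $p$ and $(B_\alpha)$, with $\kappa_*=1$ when $p=1$, such that every adaptive chain with*
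$$\limsup_{n\to\infty}nK_n|\theta_{n+1}-\theta_n|<\kappa_*\quad a.s.\tag{3.2}$$
*has the following properties.*

(i) *For every $\pi$-integrable $f:\mathcal X\to\mathbb R$, $\ n^{-1}\sum_{k<n}f(X_k)\to\pi(f)$ a.s.*

(ii) *If also $\sup_n|\theta_n|<\infty$ a.s., then $\|\mathcal L(X_n)-\pi\|_{TV}\to0$.*

**Remark 3.1.**

1. If the derivatives of $\log a_\theta$ and $\log b_\theta$ of each order are uniformly bounded, take $K_n$ constant and $G=\mathcal X^2$. Then A1.3 and A1.4 are trivial. The sets $G$ are needed for Gaussian proposals, whose long jumps are very sensitive to the scale.
2. The two-state example satisfies A1 with $K_n=1$, $\mathcal C=\{0\}$ and $a_\theta(0,0)=b_\theta=1$. So for $p=1$ neither the constant nor the strict inequality can be improved.
3. In (i) the parameter may diverge and the kernels may degenerate.

The proof rests on two estimates for a chain killed at its next regeneration. Lemma 3.1 will show that regenerations never stop. Lemma 3.2 compares an adaptive excursion with a nonadaptive one. Its error term is controlled by the increments of a bounded quantity that increases along every sufficiently slow parameter path. This monotonicity takes the place of a mixing rate.

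Both lemmas concern a *local family*. This is a family (3.1), indexed by a cube $\mathsf B=[-L,L]^p$ with $L\ge1$, for which $a_\theta\ge b_\theta$ on $\mathcal C^2$ and the bounds of A1.2 hold for all pairs with $K_n=1$. It need not be irreducible. *Truncation at $(n,z)$* produces a local family: replace $a_\theta$ by $a_\theta\mathbf 1_{G(n,z)}$, add the removed mass to $r_\theta$, and use $K_n(\theta-z)$ as the parameter.

For a local family put
$$Q_\theta(x,dy)=P_\theta(x,dy)-b_\theta\mathbf 1_{\mathcal C}(x)\mathbf 1_{\mathcal C}(y)\pi(dy).$$
This is a symmetric sub-Markov kernel. Its Dirichlet form $\mathcal E_\theta(\psi)=\pi(\psi(I-Q_\theta)\psi)$ is
$$\mathcal E_\theta(\psi)=\tfrac12\iint a_\theta(x,y)(\psi(x)-\psi(y))^2\pi(dx)\pi(dy)+b_\theta\,\pi(\mathbf 1_{\mathcal C}\psi)^2=:\int c_\theta(e)(\nabla_e\psi)^2de.$$
Here the *edge* $e$ is either a pair with $a_\theta>0$, or one extra point for which $c_\theta(e)=b_\theta$ and $\nabla_e\psi=\pi(\mathbf 1_{\mathcal C}\psi)$. Since $Q_\theta$ is a nonnegative kernel, $\mathcal E_\theta(|\psi|)\le\mathcal E_\theta(\psi)$. Define
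$$\|\rho\|_{*,\theta}=\sup\{\pi(\rho\psi):\psi\text{ bounded},\ \mathcal E_\theta(\psi)\le1\}.$$

A *killed chain* is an adapted process $(X_s,\theta_s)\in\mathcal X\times\mathsf B$ with a lifetime $T$ such that, on $\{T>s\}$,
$$\mathbb P(X_{s+1}\in\cdot,\ T>s+1\mid\mathcal F_s)=Q_{\theta_s}(X_s,\cdot).\tag{3.3}$$
Densities in this section are with respect to $\pi$. Since $a_\theta\le e^{pL}a_0$, a bounded initial density gives a bounded density at each later time.

**Lemma 3.1.** *Let $\beta>1/2$ if $p=1$. If $p>1$, let $\beta\ge\beta_0$, where $\beta_0\ge1$ depends only on $p$ and $(B_\alpha)$. Consider a killed chain, allowing "$\le$" in (3.3). Suppose that on $\{T>0\}$, $X_0$ has a bounded density $\rho$ and $\theta_0\in[-1,1]^p$. Suppose that $|\theta_{s+1}-\theta_s|\le\gamma_s$ for constants with $\sum_{s<S}\gamma_s\le\ell$. For $z\in\mathsf B$, let $\rho^z$ be the density of $X_S$ on $\{T>S,\ \theta_S-z\in[-1,1]^p\}$. Then*
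$$\mathbb P(T>S)\le CL^{p/2}e^{\beta\ell}S^{-1/2}\|\rho\|_{*,0},\qquad\|\rho^z\|_{*,z}\le Ce^{\beta\ell}\|\rho\|_{*,0},\tag{3.4}$$
*where $C$ depends only on $p,\beta,(B_\alpha)$.*

*Proof.* For $J\subset\{1,\dots,p\}$ let $\partial_J=\prod_{i\in J}\partial_i$. Let $H$ be the Hilbert space of functions on $\mathbb R^p$ with norm
$$\|v\|_H^2=(\beta/2)^p\sum_J\beta^{-2|J|}\int(\partial_Jv)^2d\theta.$$
Its reproducing kernel is $k(\theta,\theta')=e^{-\beta|\theta-\theta'|}$. Extend $c_\theta(e)$ to $\mathbb R^p$ by projecting each coordinate of $\theta$ onto $[-L,L]$. For bounded $V:\mathcal X\to H$ write $V_\theta=V(\cdot,\theta)$, and set
$$[U,V]=\int\langle U(x),V(x)\rangle_H\,\pi(dx),\qquad(\mathbf LV)_\theta=(I-Q_\theta)V_\theta,$$
$$\mathcal N(V)^2=(\beta/2)^p\sum_J\beta^{-2|J|}\int\mathcal E_\theta(\partial_JV_\theta)\,d\theta.$$
By symmetry, $[U,\mathbf LV]=\int\langle\nabla_eU,c_\cdot(e)\nabla_eV\rangle_H\,de$. We claim that
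$$|[U,\mathbf LV]|\le C\mathcal N(U)\mathcal N(V),\qquad[V,\mathbf LV]\ge C^{-1}\mathcal N(V)^2.\tag{3.5}$$
The first bound follows from Leibniz's rule and $|\partial_Jc_\theta|\le Cc_\theta$. For $p=1$ the second follows from $|c_\theta'|\le c_\theta$, which gives
$$c_\theta v^2+\beta^{-2}v'(c_\theta v)'\ge\Big(1-\frac1{2\beta}\Big)c_\theta\,\big(v^2+\beta^{-2}(v')^2\big).$$
For $p>1$ and $\beta\geq1$, the terms in which a derivative falls on $c_\theta$ total at most $C'\beta^{-1}\mathcal N(V)^2$, with $C'$ independent of $\beta$. This fixes $\beta_0$.

Put $w_s=(1+1/S)^{-s}\exp(-\beta\sum_{j<s}\gamma_j)$. Let $\rho_s$ be the density of $X_s$ on $\{T>s\}$, and define
$$U(x,\theta)=\sum_{s<S}w_s\rho_s(x)\,E\big(k(\theta,\theta_s)\mid X_s=x,\ T>s\big).$$
With $v_s=E(V(X_s,\theta_s);T>s)$, the reproducing property gives $[U,V]=\sum_{s<S}w_sv_s$.

Suppose each $V(x,\cdot)$ is a nonnegative mixture of the functions $k(\cdot,z)$, with total mass bounded in $x$. Then $V(x,\theta')\le e^{\beta|\theta-\theta'|}V(x,\theta)$, and so
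$$(1+1/S)w_{s+1}v_{s+1}\le w_sv_s-w_sE\big(\mathbf LV(X_s,\theta_s);T>s\big).$$
Summing over $s<S$,
$$w_Sv_S+S^{-1}[U,V]+[U,\mathbf LV]\le2v_0\le C\|\rho\|_{*,0}\,\mathcal N(V).\tag{3.6}$$
For the last step, bound $\sup_{[-1,1]^p}V(x,\cdot)$ by $\sum_J\int_{[-1,1]^p}|\partial_JV(x,\theta)|d\theta$, and use $\mathcal E_0\le e^p\mathcal E_\theta$ on that cube.

Taking $V=U$ in (3.6) and using (3.5), we get
$$\mathcal N(U)\le C\|\rho\|_{*,0},\qquad[U,U]\le CS\|\rho\|_{*,0}^2.$$
Choose $\chi\in H$ equal to $1$ on $\mathsf B$, with $\|\chi\|_H\le CL^{p/2}$. Then
$$Se^{-1-\beta\ell}\,\mathbb P(T>S)\le[U,\chi]\le CL^{p/2}[U,U]^{1/2},$$
which is the first bound in (3.4).

Next take $V(x,\theta)=\psi(x)k(\theta,z)$ with $\psi\ge0$ bounded. Since $\mathcal E_\theta\le e^{|\theta-z|}\mathcal E_z$ and $2\beta>1$, we have $\mathcal N(V)^2\le C\mathcal E_z(\psi)$. By (3.5) and (3.6), $w_Sv_S\le C\|\rho\|_{*,0}\mathcal E_z(\psi)^{1/2}$. As $v_S\ge e^{-\beta p}\pi(\rho^z\psi)$, the second bound follows. $\square$

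Now fix an integrable $W\ge1$ and $\lambda>0$, and let $\|\cdot\|_W$ be the norm of $L^2(W\pi)$. Define
$$R_\theta=(I-Q_\theta+\lambda W)^{-1},\qquad\varphi_\theta=\lambda R_\theta W\in[0,1],\qquad\zeta_\theta=\lambda^{-1}\mathcal E_\theta(\varphi_\theta).$$
We omit the subscript on $\varphi$ and $\zeta$ when $\theta=0$, and put $u=1-\varphi$. Let $\mu$ be the spectral measure of the function $1$ for the nonnegative self-adjoint operator $W^{-1}(I-Q_0)$ on $L^2(W\pi)$. Then
$$\zeta=\int\frac{\lambda t\,\mu(dt)}{(\lambda+t)^2}\le\int\frac{\lambda\,\mu(dt)}{\lambda+t}=\pi(W\varphi),\tag{3.7}$$
$$\Psi(\lambda^{-1}\mathcal E_0):=\min_\psi\big\{\lambda^{-1}\mathcal E_0(\psi)+\|1-\psi\|_W^2\big\}=\int\frac{t\,\mu(dt)}{\lambda+t}=\pi(Wu).\tag{3.8}$$
The functional $\Psi$ is increasing in the form and bounded by $\pi(W)$. By (3.7) and (3.8),
$$\Psi\big((1+h)\lambda^{-1}\mathcal E_0\big)-\Psi(\lambda^{-1}\mathcal E_0)\ge h\zeta/2,\qquad0\le h\le1.\tag{3.9}$$

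**Lemma 3.2.** *Consider a killed chain with $T\ge1$ and $X_0\sim\pi(\cdot\mid\mathcal C)$. Put $\theta_{-1}=0$. Suppose that $|\theta_s-\theta_{s-1}|\le\gamma$ for $s\ge0$, and that $\theta_s$ stops changing after a deterministic time. Set*
$$\omega=b_0\pi(\mathcal C)^2,\qquad w_s=\prod_{j=0}^s(1+\lambda W(X_j))^{-1},\qquad Z=\lambda\sum_{s<T}w_sW(X_s)=1-w_{T-1}.$$
*There are $c_0,C>0$, depending only on $p,L,(B_\alpha)$, such that if $\lambda\le1/2$ and $\gamma\le c_0\lambda$, then:*

(a) $\big|\omega E\sum_{s<T}w_sf(X_s)-\pi(f)\big|\le2\sqrt{\pi(W)\pi(W\varphi)}$ *whenever* $|f|\le W$;

(b) $\omega EZ^2\le8\lambda\zeta$;

(c) $\zeta_\theta\le C\zeta$ *for all* $\theta\in\mathsf B$. *This part does not involve the chain or $\gamma$.*

*Proof.* For bounded $\psi$ let $U_\theta=R_\theta(W\psi)$. The Neumann series in $(1+\lambda W)^{-1}Q_\theta$ shows that $U_\theta$ is bounded, and smooth in $\theta$ for the supremum norm. Write $\|v\|_\lambda^2=\mathcal E_0(v)+\lambda\|v\|_W^2$.

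Apply $\partial^\alpha$ to the equation $(I-Q_\theta+\lambda W)U_\theta=W\psi$ and integrate against $\partial^\alpha U_\theta$. Each derivative of $c_\theta$ is bounded by a multiple of $c_\theta$, and the forms $\mathcal E_\theta$ are comparable on $\mathsf B$. Cauchy–Schwarz and induction on $|\alpha|$ therefore give
$$\|\partial^\alpha U_\theta\|_\lambda\le C\mathcal E_0(U_\theta)^{1/2},\qquad1\le|\alpha|\le p+1.$$
In particular $|\partial_i\mathcal E_0(U_\theta)|\le C\mathcal E_0(U_\theta)$, so $\mathcal E_0(U_\theta)\le C\mathcal E_0(U_0)$. With $\psi=1$ this proves (c).

The Lipschitz constant of $\theta\mapsto U_\theta(x)$ is at most
$$D(x)=\sum_{1\le|\alpha|\le p+1}\int_{\mathsf B}|\partial^\alpha U_\theta(x)|\,d\theta,$$
and Minkowski's inequality gives $\|D\|_\lambda\le C\mathcal E_0(U_0)^{1/2}$.

Define the density $g$ by $\pi(gf)=\omega E\sum_{s<T}w_sf(X_s)$, and put $w_{-1}=1$. Telescoping the resolvent equation along the chain gives
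$$\pi(gW\psi)=\omega EU_0(X_0)+\omega E\sum_{s<T}w_{s-1}(U_{\theta_s}-U_{\theta_{s-1}})(X_s).$$
The density of $X_0$ is $\omega^{-1}(I-Q_0)1$, and $R_0(I-Q_0)1=u$. So the first term on the right is $\pi(uW\psi)$. Since $w_{s-1}\le2W(X_s)w_s$,
$$|\pi((g-u)W\psi)|\le2\gamma\,\pi(gWD).$$
Only finitely many times contribute to the error, so $g$ on the right may also be replaced by a bounded function. Together with $\mathcal E_0(U_0)\le\lambda^{-1}\|\psi\|_W^2$, this shows that $\|g-u\|_W<\infty$.

From $\lambda Wu=(I-Q_0)\varphi$ we get $\pi(uWD)\le(\zeta/\lambda)^{1/2}\|D\|_\lambda$. Writing $g=u+(g-u)$, we conclude that
$$|\pi((g-u)W\psi)|\le C\gamma\lambda^{-1/2}\big(\zeta^{1/2}+\|g-u\|_W\big)\,\mathcal E_0(U_0)^{1/2}.\tag{3.10}$$
Take the supremum over $\|\psi\|_W\le1$. For small $c_0$ we obtain $\|g-u\|_W\le\zeta^{1/2}$, and (a) follows from (3.7).

When $\psi=1$ we have $\mathcal E_0(U_0)=\zeta/\lambda$, so (3.10) gives the stronger estimate $|\pi((g-u)W)|\le\zeta$. The same argument applies with $2\lambda$ in place of $\lambda$; mark the corresponding objects with a tilde. Since $\tilde w_s\ge w_s^2$, we have $Z^2\le2Z-\tilde Z$. By (3.7) and (3.8), $\tilde\zeta\le2\zeta$ and $\pi(W(u-\tilde u))\le\zeta$. Hence
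$$\omega EZ^2\le2\lambda\,\pi(W(g-\tilde g))\le2\lambda(\zeta+\zeta+2\zeta).\qquad\square$$

We return to the adaptive chain, with $\kappa_*=1$ for $p=1$ and $\kappa_*=1/(2\beta_0)$ for $p>1$. It suffices to treat chains that start from a deterministic state at a deterministic time $n_0$ and satisfy
$$|\theta_{n+1}-\theta_n|\le\kappa/(nK_n),\qquad n\ge n_0,\tag{3.11}$$
with a constant $\kappa<\kappa_*$. Indeed, condition on $\mathcal F_{n_0}$ and freeze the parameter just before its first violation of (3.11). By (3.2), the probability that this changes the process is arbitrarily small for suitable $n_0$ and $\kappa$. Under (3.11), $(n,z)$ is admissible for large $n$ whenever $z$ is within a bounded distance of $\theta_n$.

Using independent randomization, split each transition $P_{\theta_n}(X_n,dy)$ into $b_{\theta_n}\mathbf 1_{\mathcal C}(X_n)\mathbf 1_{\mathcal C}(y)\pi(dy)$ and the remainder. Call $n$ a *regeneration time* if the first part is used. Given this event and the past up to time $n$, $X_{n+1}\sim\pi(\cdot\mid\mathcal C)$. A *move* is a step with $X_{n+1}\ne X_n$.

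**Lemma 3.3.** *Under A1 and (3.11) there are almost surely infinitely many regeneration times.*

*Proof.* Choose $\beta$ as in Lemma 3.1 with $\beta\kappa<1/2$. For a large integer $M$, put $N_j=M^j$, $\ell=\kappa(1+\log M)$ and $L=\ell+2$. Let $z_j$ be a point of $K_{N_j}^{-1}\mathbb Z^p$ nearest to $\theta_{N_j}$, and let $G_j=G(N_j,z_j)$. We consider only large $j$, so that $K_{N_{j+1}}\le2K_{N_j}$. If $(1-\kappa)\log M\ge2p$, then
$$|z_{j+1}-z_j|\le\kappa(\Gamma_{N_{j+1}}-\Gamma_{N_j})+p/K_{N_j}\le\Gamma_{N_{j+1}}-\Gamma_{N_j}.$$
Thus $G_j\uparrow\mathcal X^2$ by A1.4. By A1.3 and Borel–Cantelli, almost surely all moves during $[N_j,N_{j+1})$ lie in $G_j$ for all large $j$.

*Propagation.* Let $E\in\mathcal F_{N_j}$ be an event on which $z_j$ is fixed and $X_{N_j}$ has a bounded density $\rho$. Assume $\|\rho\|_{*,0}<\infty$ for the truncation at $(N_j,z_j)$. From time $N_j$ on, kill the chain at a regeneration, or at a move outside $G_l$ during $[N_l,N_{l+1})$.

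Apply Lemma 3.1 in each window, separately for each possible sequence $z_j,z_{j+1},\dots$. Given $z_l$, there are at most $(5L)^p$ choices of $z_{l+1}$. Enlarging $G_l$ to $G_{l+1}$ increases the form and so decreases the dual norm. Hence the probability of $E$ together with survival to time $N_{l+1}$ is at most
$$C_{M,\rho}\,\big(C(5L)^pe^{\beta\ell}\big)^{l-j}M^{-l/2}.$$
Since $\beta\kappa<1/2$, we can fix $M$ so that $C(5L)^pe^{\beta\ell}<M^{1/2}$. The bound then tends to zero, so on $E$ the chain is almost surely killed.

*Starting the propagation.* If the initial point is not an atom of $\pi$, the chain leaves it almost surely, because by A1.2 and A1.4 its probability of doing so at time $n$ is at least $cn^{-\kappa}$. On the event that it has left, $X_n$ has a density. If the initial point is an atom, $X_n$ always has one.

Let $\mathcal D(G)$ be the set of points from which $\mathcal C$ can be reached with positive probability by moves in $G$. By symmetry of $a_\theta$, from $\pi$-almost every point of $\mathcal D(G)$ a move in $G$ almost surely stays in $\mathcal D(G)$. Moreover $\mathcal D(G_j)\uparrow\mathcal X$, there are countably many possible sets $G_j$, and for large $j$ every move before time $N_j$ lies in $G_j$. Therefore $X_{N_j}\in\mathcal D(G_j)$ for all large $j$, almost surely.

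For the truncation at $(N_j,z_j)$, the bounded function $h=\sum_{k\ge0}2^{-k}Q_0^k\mathbf 1_{\mathcal C}$ is positive on $\mathcal D(G_j)$. It has finite dual norm, because
$$b_0\,\pi(\mathbf 1_{\mathcal C}Q_0^k\psi)^2\le\mathcal E_0(Q_0^k\psi)\le\mathcal E_0(\psi).$$
Restrict to the points where the density of $X_{N_j}$ is at most $mh$, and let $m\to\infty$. This shows that countably many events $E$ of the above kind cover an event whose probability tends to one as $j\to\infty$. The probability of ever being killed by a move outside some $G_l$, $l\ge j$, tends to zero. Hence the probability of no regeneration after $N_j$ tends to zero. $\square$

We also need a consequence of irreducibility. Suppose $0\le\psi_k\le1$, and let $c_k(e)\ge0$ satisfy $\liminf_kc_k(e)>0$ for every edge of the untruncated family. Then
$$\int c_k(e)(\nabla_e\psi_k)^2de\to0\quad\Longrightarrow\quad\psi_k\to0\text{ in }\pi\text{-probability}.\tag{3.12}$$
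Indeed, every subsequence has a further subsequence along which $\psi_k\to0$ almost everywhere on $\mathcal C$ and $\nabla_e\psi_k\to0$ for almost every edge. Convergence then spreads from $\mathcal C$ to almost every point that can reach $\mathcal C$, by induction on the number of steps.

*Proof of Theorem 3.1.* **(i)** We may take $f\ge0$. Put $W=1+f$. Let $\mathcal E^{(n)}$ be the form $\mathcal E_0$ of the truncation at $(n,\theta_n)$, and fix $\kappa'\in(\kappa,1)$. By A1.2, A1.4 and (3.11), for large $n$,
$$\text{every edge weight of }n^{\kappa'}\mathcal E^{(n)}\text{ is nondecreasing in }n.\tag{3.13}$$
Each weight is also eventually positive.

Let $m_1<m_2<\cdots$ be the regeneration times beyond a large fixed time, and let $T_i=m_{i+1}-m_i$. Let $\mathcal G_i$ be the past up to $m_i$, including the fact that $m_i$ is a regeneration time, and write $E_i=E(\cdot\mid\mathcal G_i)$. The $i$-th excursion is $X_{m_i+1},\dots,X_{m_{i+1}}$.

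Take $c_0$ from Lemma 3.2 with $L=2$, fix $\Lambda\ge\max(1,2/c_0)$, and put $\lambda_i=\Lambda/m_i$. Let $\omega_i,\varphi_i,\zeta_i$ be the quantities of that lemma for $\lambda_i$ and the truncation at $(m_i,\theta_{m_i})$. We have
$$m_i^{\kappa'}\mathcal E^{(m_i)}(\varphi_i)\le\Lambda\pi(W)m_i^{\kappa'-1}\to0.$$
So (3.12) and (3.13) give $\zeta_i\le\pi(W\varphi_i)\to0$.

Compute the weights $w_s$ and the variable $Z_i$ along the $i$-th excursion, and for $\psi\in\{1,f\}$ put
$$\xi_i(\psi)=\lambda_i\sum_{s<T_i}w_s\psi(X_{m_i+1+s})\le Z_i\le1.$$
With $\varepsilon_i=\zeta_i+m_i^{-\delta}$, we claim that almost surely
$$E_i\xi_i(\psi)=\frac{\lambda_i}{\omega_i}(\pi(\psi)+o(1)),\qquad E_iZ_i^2\le C\frac{\lambda_i}{\omega_i}\varepsilon_i.\tag{3.14}$$

To see this, follow the excursion until it has visited $m_i$ states or first attempts a move outside $G(m_i,\theta_{m_i})$. Suppress that move, if there is one, and continue with the truncated kernel and a frozen parameter. Lemma 3.2 applies to this modified excursion, with $\gamma=\kappa/m_i$, and gives (3.14) for it. Its lifetime $T'$ and its variable $Z'$ satisfy
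$$Z'\ge1-(1+1/m_i)^{-T'}\ge(T'\wedge m_i)/(2m_i).$$
By A1.3, the two excursions differ with conditional probability at most
$$\mathbb P(T'>m_i\mid\mathcal G_i)+m_i^{-1-\delta}E_i(T'\wedge m_i)\le4E_i(Z')^2+2m_i^{-\delta}E_iZ'\le C\frac{\lambda_i}{\omega_i}\varepsilon_i.$$
All the variables lie in $[0,1]$ and $\varepsilon_i\to0$, so (3.14) follows.

We next show that these errors are summable. Put $h_i=\min(1,T_i/m_i)$. By (3.13),
$$\lambda_{i+1}^{-1}\mathcal E^{(m_{i+1})}\ge\big(1+\tfrac12(1-\kappa')h_i\big)\lambda_i^{-1}\mathcal E^{(m_i)}.$$
Summing (3.9) gives the pathwise bound
$$\sum_ih_i\zeta_i\le\frac{4\pi(W)}{1-\kappa'}.$$
Also $h_im_i^{-\delta}\le C(m_i^{-\delta}-m_{i+1}^{-\delta})$, so $\sum h_i\varepsilon_i<\infty$. Since $\xi_i(1)\le\Lambda h_i$, Lévy's lemma applied to $\varepsilon_i\xi_i(1)$ and the first part of (3.14) give $\sum\varepsilon_i\lambda_i/\omega_i<\infty$. Thus $\sum E_iZ_i^2<\infty$ almost surely.

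It follows that $Z_i\to0$, and hence $m_{i+1}/m_i\to1$. It also follows that the martingales $\sum_i(\xi_i(\psi)-E_i\xi_i(\psi))$ converge. By Kronecker's lemma,
$$\sum_{i\le k}\sum_{s<T_i}w_s\psi(X_{m_i+1+s})=\sum_{i\le k}\frac{\pi(\psi)+o(1)}{\omega_i}+o(m_k).$$
On the $i$-th excursion $1-Z_i\le w_s\le1$. The case $\psi=1$ therefore shows that $\sum_{i\le k}\omega_i^{-1}\sim m_{k+1}$. The case $\psi=f$ then gives the strong law along $(m_k)$. Since $f\ge0$ and $m_{k+1}/m_k\to1$, it holds along all integers.

**(ii)** By freezing once more, we may assume that $\theta_n$ stays in a fixed compact set. We first prove that
$$\lim_{s_0\to\infty}\limsup_{n\to\infty}\mathbb P\big(\text{no regeneration in }(n-s_0,n]\big)=0.\tag{3.15}$$

Let $N=\lfloor n/2\rfloor$. Since $m_{i+1}/m_i\to1$, there is a regeneration in $[N,n]$ with probability tending to one. Condition on $\mathcal F_N$, replace the chain from time $N$ on by its truncation at $(N,\theta_N)$ as above, and freeze the parameter after time $n$. This alters the path up to time $n+1$ with probability $O(N^{-\delta})$.

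Suppose $m=n-s\ge N$ is a regeneration time, with $s\ge s_0\ge2\Lambda$. Apply Lemma 3.2(b), centred at $\theta_m$, with $W=1$ and $\lambda=\Lambda/s$. Then apply part (c) on the cube with $L=4$ centred at $\theta_N$. Since $\omega$ is bounded below, the excursion outlasts time $n$ with probability at most
$$4EZ^2\le C\int\frac{t/\Lambda}{(1+st/\Lambda)^2}\,\mu(dt),$$
where $\mu$ is the spectral measure belonging to $\mathcal E^{(N)}$. The sum over $s\ge s_0$ is at most $C\pi(\varphi)$, where $\varphi$ is computed from $\mathcal E^{(N)}$ with $\lambda=\Lambda/(s_0-1)$. We have $\mathcal E^{(N)}(\varphi)\le\lambda$. So (3.12) and A1.4 show that $\pi(\varphi)\to0$ as $s_0,N\to\infty$, uniformly for $\theta_N$ in the compact set. This proves (3.15).

By A1.2 and A1.3, for $\theta$ within $O(1/K_m)$ of $z$ and $m$ large,
$$\sup_x\|P_\theta(x,\cdot)-P_z(x,\cdot)\|_{TV}\le C\big(K_m|\theta-z|+m^{-1-\delta}\big).\tag{3.16}$$
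In particular $\theta\mapsto P_\theta$ is continuous. Each $P_\theta$ is irreducible and aperiodic by A1.1, so $\|\pi(\cdot\mid\mathcal C)P_\theta^t-\pi\|_{TV}$ decreases to zero as $t\to\infty$. By Dini's theorem this is uniform on the compact set.

Fix $t$ and $s_0$, and let $m$ be the first regeneration time in $(n-t-s_0,n-t]$, if there is one. By (3.16), the conditional law of $X_n$ given the past at $m$ is within $o(1)$ of $\pi(\cdot\mid\mathcal C)P_{\theta_m}^{n-m-1}$. Let $n\to\infty$, and then $s_0,t\to\infty$, using (3.15). $\square$

## 4 Application to the Random Walk Metropolis Algorithm

From now on $\pi$ is any probability density on $\mathbb R^d$, and the chain starts in $\mathcal X=\{\pi>0\}$. A proposal $Y_{n+1}$ is drawn from the density $q_{\sigma_n}(\cdot-X_n)$, where $q_\sigma(v)=\sigma^{-d}q(v/\sigma)$. It is accepted with probability $\alpha(X_n,Y_{n+1})$, where $\alpha(x,y)=\min(1,\pi(y)/\pi(x))$. We put $\theta_n=\log\sigma_n$, and write $\|\cdot\|$ for the Euclidean norm.

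**Theorem 4.1.** *For every target density and every adaptation rule, the strong law holds for all $\pi$-integrable functions in each of the following cases.*

(a) *$q$ is standard Gaussian, and $\limsup n\log n\,|\theta_{n+1}-\theta_n|\le c$ a.s. for a constant $c<1/2$.*

(b) *$q$ is the multivariate Student density with $\nu$ degrees of freedom, and $\limsup n|\theta_{n+1}-\theta_n|<1/\max(d,\nu)$ a.s.*

(c) *The proposal is instead $N(X_n,\Sigma_n)$, where $\|\log\Sigma_n\|\le R$ and $\limsup n\log n\,\|\log\Sigma_{n+1}-\log\Sigma_n\|\le c(d,R)$ a.s. Here $c(d,R)>0$ does not depend on $\pi$.*

*The law of $X_n$ converges to $\pi$ in total variation in case (c), and in cases (a) and (b) if $\sup_n|\theta_n|<\infty$ a.s.*

*Proof.* The kernels have the form (3.1) with
$$a_\theta(x,y)=q_\sigma(x-y)/\max(\pi(x),\pi(y))>0.$$
Choose $r$ so that $\mathcal C=\{x\in\mathcal X:\|x\|\le r,\ \pi(x)\le r\}$ has positive probability. Then A1.1 holds with $b_\theta=q_\sigma(v)/r$, where $\|v\|=2r$.

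(a) Choose $\delta>0$ with $2(1+3\delta)c<1$, and set
$$K_n=2(1+3\delta)\log(n+2),\qquad G(n,z)=\{\|x-y\|^2\le2(1+2\delta)e^{2z}\log n\}.$$
We have $\Gamma_n=(2+6\delta)^{-1}\log\log n+O(1)$, so $e^{2z}\log n\to\infty$ uniformly over admissible pairs. For large $n\le n'$ we also have $2(\Gamma_{n'}-\Gamma_n)\le\log\log n'-\log\log n$. These two facts give A1.4.

The first derivative of $\log q_\sigma(v)$ in $\theta$ is $\|v\|^2/\sigma^2-d$, and for $j\ge2$ the $j$-th is $(-2)^{j-1}\|v\|^2/\sigma^2$. Since $e^{\theta-z}\to1$ on the relevant intervals, A1.2 holds. The chi-squared tail bound gives A1.3. Theorem 3.1 now applies with $\kappa_*=1$.

(b) The first derivative of $\log q_\sigma(v)$ lies in $[-d,\nu]$, and each higher derivative is bounded. Use Remark 3.1 with $K_n=\max(d,\nu)$.

(c) Parametrize by symmetric matrices $\theta$, with covariance $\exp(\chi(\theta))$, where $\chi$ is smooth, compactly supported, and the identity on the ball of radius $R$. Each derivative of the log proposal density is $O(1+\|x-y\|^2)$. Thus A1 holds with $b_\theta$ constant, $G(n,z)=\{\|x-y\|^2\le K'\log n\}$ and $K_n=K\log(n+2)$, for constants $K,K',B_\alpha$ depending only on $d$ and $R$. $\square$

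By Proposition 2.1, part (a) is false for $c=1/2$ in every dimension.

### 4.1 The adaptive RWM algorithm

Fix $\bar\tau\in(0,1)$, for example $0.234$, positive gains $\gamma_n$, and a closed interval $\Delta$ with nonempty interior. The choice $\Delta=\mathbb R$ is allowed. The following is the log-scale form of the algorithm of Atchadé and Rosenthal (2005).

**Algorithm 4.1.**

1. Start from $X_0\in\mathcal X$ and $\theta_0\in\Delta$.
2. At time $n$, make one RWM step with scale $e^{\theta_n}$.
3. Let $\theta_{n+1}$ be the point of $\Delta$ nearest to $\theta_n+\gamma_n(\alpha(X_n,Y_{n+1})-\bar\tau)$.

With $\sigma=e^\theta$, write $A(\theta,x)=\int\alpha(x,y)q_\sigma(y-x)dy$ and $\tau(\theta)=\int A(\theta,x)\pi(x)dx$. The function $A$ is Lipschitz in $\theta$, uniformly in $x$.

**Lemma 4.1.** *For Gaussian or Student proposals and $\pi$-almost every $x$, $A(\theta,x)$ tends to $1$ as $\theta\to-\infty$ and to $0$ as $\theta\to\infty$. The function $\tau$ is strictly decreasing. Hence $\tau(\theta^*)=\bar\tau$ has exactly one solution.*

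*Proof.* The first limit holds at Lebesgue points of $\pi$, and the second follows from $A(\theta,x)\le\sup q_\sigma/\pi(x)$. We decompose into level sets, as in the positivity argument of Baxendale (2005). For a constant $c_d>0$, Plancherel's formula gives
$$\tau(\theta)=\iint\min(\pi(x),\pi(y))q_\sigma(x-y)\,dx\,dy=c_d\int_0^\infty\!\!\int\big|\widehat{\mathbf 1_{\{\pi>t\}}}(\xi)\big|^2\,\hat q(e^\theta\xi)\,d\xi\,dt.$$
Since $q$ is a scale mixture of centred Gaussians, $\hat q(e^\theta\xi)$ is strictly decreasing in $\theta$ for $\xi\ne0$. $\square$

For Gaussian proposals the same formula shows that $\tau'$ is continuous and negative.

### 4.2 Ergodicity of the algorithm

**Theorem 4.2.** *Let $\pi$ be any density and suppose $\theta^*\in\Delta$, which is automatic if $\Delta=\mathbb R$. Put $\tau_+=\max(\bar\tau,1-\bar\tau)$. Assume that, for $n\ge2$ and some $c>0$, either*

- *$q$ is Gaussian and $\gamma_n=c/(n\log n)$, with $c\tau_+<1/2$; or*
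- *$q$ is Student and $\gamma_n=c/n$, with $c\tau_+\max(d,\nu)<1$.*

*Then Algorithm 4.1 obeys the strong law for every $\pi$-integrable function, $\theta_n\to\theta^*$ a.s., and $\|\mathcal L(X_n)-\pi\|_{TV}\to0$.*

*Proof.* The strong law follows from Theorem 4.1, since $|\theta_{n+1}-\theta_n|\le\tau_+\gamma_n$.

By Lemma 4.1, $A(\cdot,x)$ extends continuously to $[-\infty,\infty]$ for almost every $x$. Applying the strong law to its supremum and infimum on the cells of fine partitions, we get
$$\sup_\theta\Big|\frac1n\sum_{k<n}A(\theta,X_k)-\tau(\theta)\Big|\to0\quad a.s.$$
The bounded martingale differences $\alpha(X_k,Y_{k+1})-A(\theta_k,X_k)$ also average to zero. Fix a small $\eta>0$. For $n\le k<(1+\eta)n$ we have $\theta_k-\theta_n=O(\eta)$ and $\gamma_k/\gamma_n=1+O(\eta)$. Therefore
$$\sum_{n\le k<(1+\eta)n}\gamma_k\big(\alpha(X_k,Y_{k+1})-\bar\tau\big)=\eta n\gamma_n\big(\tau(\theta_n)-\bar\tau+O(\eta)+o(1)\big).$$

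Given $\epsilon>0$, take $\eta$ small and cut time into consecutive blocks of this form. Within a block, the parameter moves by at most $C\eta<\epsilon$. A late block that starts with $|\theta_n-\theta^*|\ge\epsilon$ moves it towards $\theta^*$ by at least $c_\epsilon\eta n\gamma_n$, since projection can only help. These amounts have infinite sum. Hence $\limsup|\theta_n-\theta^*|\le2\epsilon$.

So $\theta_n\to\theta^*$. In particular $(\theta_n)$ is bounded, and Theorem 4.1 gives convergence in total variation. $\square$

With gains of larger order, the chain can enter a remote interval and shrink its scale before it has time to leave.

**Theorem 4.3.** *Let $q$ be Gaussian, $d=1$ and $\bar\tau<1/2$. Let $\Delta$ and $\theta_0$ be given, and let the gains be nonincreasing, with*
$$n\gamma_n\log n\to\infty,\qquad\sum\gamma_n^2\log^2n<\infty.$$
*There is a uniform density on a union of intervals, with $\theta^*$ in the interior of $\Delta$, for which Algorithm 4.1 started at $X_0=0$ behaves as follows. Almost surely, $X_{n_k}\to\infty$ along a deterministic sequence $(n_k)$, and*
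$$\liminf_n\frac1n\sum_{k<n}\mathbf 1\{|X_k|\le r\}=0\quad\text{for every }r.$$

This covers $\gamma_n=cn^{-\lambda}$ for all $c>0$ and $1/2<\lambda\le1$.

*Proof.* **Step 1.** Suppose first that the target is uniform on finitely many compact intervals, and that $\theta^*$ is interior to $\Delta$. We show that
$$(\theta_n-\theta^*)\log n\to0\quad a.s.\tag{4.1}$$

Uniformly in $x$, $A(\theta,x)>\bar\tau$ for very negative $\theta$ and $A(\theta,x)<\bar\tau$ for very large $\theta$. The martingale $\sum\gamma_n(\alpha(X_n,Y_{n+1})-A(\theta_n,X_n))$ converges. Hence $(\theta_n)$ is almost surely bounded, as in Vihola (2011). By stopping, we may confine it to a compact interval.

On that interval the kernels satisfy a common Doeblin condition and are Lipschitz in $\theta$. So the centred solutions of $h_\theta-P_\theta h_\theta=A(\theta,\cdot)-\tau(\theta)$ are bounded and Lipschitz in $\theta$. With $e_n=\theta_n-\theta^*$, put
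$$V_n=e_n^2+2\gamma_ne_nh_{\theta_n}(X_n)+C\gamma_n^2,$$
where $C$ is large enough that $V_n\ge e_n^2/2$. Expanding one step and using $\tau'<0$,
$$E(V_{n+1}\mid\mathcal F_n)\le(1-c\gamma_n)V_n+C(\gamma_n^2+\gamma_n-\gamma_{n+1}).$$
Now $\log^2(n+1)/\log^2n=1+o(\gamma_n)$, and the last term remains summable after multiplication by $\log^2(n+1)$. Thus $V_n\log^2n$ is a nonnegative supermartingale up to summable errors. It converges, and $\sum\gamma_nV_n\log^2n<\infty$ (Robbins and Siegmund (1971)). Since $\sum\gamma_n=\infty$, its limit is zero. This proves (4.1).

**Step 2.** Choose $I_0=[-w,0]$ so that the root $\theta_0^*$ for the uniform law on $I_0$ is interior to $\Delta$. Choose $\eta\in(0,1)$ with $[\theta_0^*-3\eta,\theta_0^*+3\eta]\subset\Delta$.

To the right of $I_0$ we place intervals $I_k$ of length $\epsilon2^{-k}$, with a gap $g_k$ before $I_k$. Let $\pi_k$ be uniform on $I_0\cup\dots\cup I_k$, and let $\pi$ be uniform on the whole union. Adding these intervals changes $\tau$ by at most $3\epsilon/w$, whatever the gaps. Fix $\epsilon$ so small that all the roots lie within $\eta$ of $\theta_0^*$, and that $\epsilon\sup q_{e^\theta}\le\bar\tau/4$ for $\theta\ge\theta_0^*-3\eta$.

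Suppose $g_1,\dots,g_{k-1}$ have been chosen. Let $\vartheta$ be the root for $\pi_{k-1}$, write $g=g_k$, and put
$$N=g^2\exp(g^2e^{-2\vartheta}/2).$$
We study the algorithm with target $\pi_k$ as $g\to\infty$. Constants may depend on $k$ but not on $g$. Note that $\log N$ is of order $g^2$.

Let $m$ be the first entrance time to $I_k$. Before $m$, the algorithm agrees with the one for $\pi_{k-1}$. By (4.1) and the Gaussian tail bound, with probability tending to one, $m>\sqrt N$ and
$$|\theta_n-\vartheta|\le g^{-2}\qquad\text{for }\sqrt N\le n\le m.$$
While this bound holds, the chain enters $I_k$ within two steps with probability at least $c/N$: it can step to within $1/g$ of the right end of $I_{k-1}$, and then to within $1/g$ of the left end of $I_k$. So we can fix $L$ such that $\mathbb P(m>LN)\le2^{-k-1}$ for all large $g$.

**Step 3.** We show that on $\{m\le LN\}$, up to an event of probability $o(1)$, the chain stays in $I_k$ until time $N^{1+\eta/2}$.

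By Doob's inequality, with probability tending to one, the martingale in Step 1 oscillates by at most $g^{-2}$ after time $\sqrt N$. For $x\in I_k$ and $|\theta-\vartheta|\le\eta$ we have $A(\theta,x)\le\bar\tau/2$. Consequently, as long as the chain remains in $I_k$,
$$\theta_{m+s}\le\bar\theta_s:=\vartheta+2g^{-2}-\frac{\bar\tau}2\sum_{j<s}\gamma_{m+j}$$
until the parameter first falls below $\vartheta-\eta$. After that, it stays below $\vartheta-\eta/2$.

In the second phase the exit probability per step is at most $N^{-e^\eta+o(1)}$. Its sum over $N^{1+\eta/2}$ steps tends to zero.

In the first phase the proposal density is bounded above, and the probability of moving within $I_k$ is bounded below. So the probability of exiting before the first such move is $o(1)$. After that move, the position at each time has a Lebesgue density bounded by $C$, as one sees by summing over the time of the last move. Integrating the Gaussian tail over $I_k$, we bound the probability of a first exit at step $m+s$ by
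$$Cg^{-2}\exp(-g^2e^{-2\bar\theta_s}/2)\le\frac CN\exp\Big(-cg^2\sum_{j<s}\gamma_{m+j}\Big).$$
By the assumption on the gains, $cg^2\gamma_n\ge R_g/n$ on $[\sqrt N,N^2]$, where $R_g\to\infty$. These probabilities therefore sum to at most
$$\frac CN\sum_{s\ge0}\Big(\frac m{m+s}\Big)^{R_g}\le\frac CN\Big(1+\frac{LN}{R_g-1}\Big)\to0.$$

**Step 4.** Take $g_k\ge1$ large and put $n_k=\lceil LN\rceil>n_{k-1}$. Under the target $\pi_k$, the chain lies in $I_k$ throughout $[n_k,kn_k]$ with probability at least $1-2^{-k}$. When choosing $g_{k+1}$, require also that, under $\pi_k$, a proposal of length at least $g_{k+1}$ before time $kn_k$ has probability at most $2^{-k}$. The same sojourn then has probability at least $1-2^{1-k}$ under $\pi$. Borel–Cantelli gives both conclusions. $\square$

**Remark 4.1.** Theorem 4.1(a) also covers the original additive update of Atchadé and Rosenthal (2005) on $[\sigma_-,\sigma_+]$, with gains $c/(n\log n)$ and $c<\sigma_-/2$. The constant $1/2$ is exact for the class of all adaptation rules. For Algorithm 4.1 itself we have identified the critical order of the gains, but not the best constant. The best constant for several parameters also remains open.
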